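# Sharp Measurement Error Rates for Conditional Quantile Models of Financial Returns and Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many intraday returns ($M$) are needed, relative to the number of days ($T$), before realized measures can replace latent volatility in a linear quantile regression. Žikeš and Baruník (2013) show that the feasible and infeasible objective functions are close under a growth condition on $M$. We remove that condition and then solve the corresponding problem for the estimated coefficients, allowing for leverage and co-jumps. If spot variance has $p$ moments and the population score has $s$ derivatives, the cost of measurement error is $M^{-(p-1)/(2p+1/s)}$ with jumps and $M^{-(p-1)/(2p-2+1/s)}$ without them. For bounded volatility it is $(\log M/M)^{1/2}$. We construct an estimator that attains these rates and prove that no estimator improves on them. In smooth Markov jump-diffusion models, extrapolation across sampling frequencies reduces the requirement to $M\ge T^{\varepsilon}$ for any $\varepsilon>0$.

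**JEL:** C14, C22, C58

**Keywords:** quantile regression, realized measures, measurement error, minimax rates

## 1 Introduction

Realized measures of volatility are routinely used as regressors and dependent variables in time series models. Because they are estimates, one needs to know when they can be treated as the latent quantities they stand for. Corradi, Distaso and Swanson (2011) give conditions for kernel estimators of predictive distributions, and Li and Patton (2018) for tests of predictive accuracy.

Less is known about quantiles. Žikeš and Baruník (2013, Proposition 1), henceforth ZB, show that the feasible and infeasible quantile regression objective functions are uniformly close if $T^{2/(2k-1)}M^{-1/2}\to0$, where $k$ indexes the available moments. Kim, Oh and Wang (2021) derive the limit distribution of a quantile regression for observed returns in a continuous realized GARCH model, assuming $T/M\to0$. Christensen, Thyrsgaard and Veliyev (2019) treat unconditional quantiles of spot variance. All of these conditions are sufficient ones.

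This paper improves the result of ZB in three steps. First, their conclusion holds with no growth condition. This step is elementary.

Second, and mainly, we move from objective functions to coefficients, where the growth of $M$ does matter. We find the necessary and sufficient condition for a feasible estimator to be uniformly $\sqrt T$-equivalent to the infeasible one. The familiar condition $T/M\to0$ is not enough for quantiles of quadratic variation. Even with bounded volatility, every estimator needs $T\log T/M\to0$.

Third, this barrier disappears in smooth Markov models with leverage and jumps, where any polynomial growth of $M$ suffices. The closest result we know of is that of Jochmans and Weidner (2019). They correct quantiles of independent noisy draws under the analogue of $T/M^4\to0$, assuming that the noise has mean zero given the latent variable. That assumption generally fails under leverage.

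Section 2 describes the price process and Section 3 the regressions. Section 4 contains the upper and lower bounds, Section 5 treats Markov models, and Section 6 concludes. Proofs are in the Appendix.

## 2 Theoretical Framework

As in ZB, the logarithmic price is
$$X_t=X_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u+J_t,\qquad J_t=\sum_{j=1}^{L_t}\kappa_j, \tag{1}$$
on a filtered space with filtration $(\mathcal F_t)$. Here $\mu$ is predictable and locally bounded, $\sigma$ is adapted and càdlàg, $W$ is a Brownian motion and $L$ is a counting process. The dependence of $\sigma$ on $W$ and $J$ is unrestricted. The process starts early enough for all lags to be defined. For day $t$, let
$$IV_t=\int_{t-1}^t\sigma_u^2\,du,\qquad JV_t=\sum_{t-1<u\le t}(\Delta J_u)^2,\qquad QV_t=IV_t+JV_t .$$

We observe the returns $\Delta_iX_t=X_{t-1+i/M}-X_{t-1+(i-1)/M}$, $i=1,\dots,M$, and estimate $QV_t$ by $RV_{t,M}=\sum_i(\Delta_iX_t)^2$. The estimator $IV_{t,M}$ of $IV_t$ is either the median realized variance of Andersen, Dobrev and Schaumburg (2012), which ZB use, or the truncated variance of Mancini (2009),
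$$TV_{t,M}=\sum_i(\Delta_iX_t)^2\,\mathbf 1\{|\Delta_iX_t|\le M^{-1/4}\}.$$
We set $JV_{t,M}=RV_{t,M}-IV_{t,M}$. On a fixed day, all of these are consistent as $M\to\infty$.

## 3 Linear Quantile Regression Models

Fix $\alpha\in(0,1)$. The dependent variable $y_t$ is either $X_{t+1}-X_t$ or $QV_{t+1}$. The regressor $x_t\in\mathbb R^d$ is $\mathcal F_t$-measurable and its first entry is one. Its other entries are observed variables, or fixed linear combinations of finitely many current and lagged values of $QV$, $IV$, $JV$ or their square roots.

Substituting realized measures gives $y_{t,M}$ and $x_{t,M}$, with positive parts taken under square roots. With $\rho_\alpha(u)=u(\alpha-\mathbf 1\{u<0\})$, the infeasible and feasible objective functions are
$$QR_T(\beta)=\frac1T\sum_{t=1}^T\rho_\alpha(y_t-x_t'\beta),\qquad QR_{T,M}(\beta)=\frac1T\sum_{t=1}^T\rho_\alpha(y_{t,M}-x_{t,M}'\beta).$$
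Let $\hat\beta_T$ minimize $QR_T$. Define the score and its mean by
$$\psi_t(\beta)=x_t(\mathbf 1\{y_t\le x_t'\beta\}-\alpha),\qquad g(\beta)=\mathbb E\psi_t(\beta),$$
and let $\psi_{t,M}$ be the feasible score. The target $\beta_0$ solves $g(\beta_0)=0$, so the linear model may be misspecified.

For $h\ge0$, let $\hat\beta_{T,M}(h)$ minimize the convex function
$$QR^h_{T,M}(\beta)=\int_0^1QR_{T,M}(\beta+hve_1)\,dv,\qquad e_1=(1,0,\dots,0)'.$$
This is convolution smoothing in the sense of Fernandes, Guerre and Horta (2021). The estimator of ZB is $\hat\beta_{T,M}(0)$.

## 4 Measurement Error Problem

### 4.1 Objective functions

**Proposition 1.** *Suppose that the joint law of the daily latent and realized measures does not depend on $t$, and that*
$$\mathbb E\Big[\Big(\int_0^1|\mu_u|\,du\Big)^2+IV_1+\Big(\sum_{0<u\le1}|\Delta J_u|\Big)^2\Big]<\infty .$$
*Then, for every compact $\Theta$,*
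$$\sup_{T\ge1}\ \mathbb E\sup_{\beta\in\Theta}|QR_{T,M}(\beta)-QR_T(\beta)|\to0\qquad\text{as }M\to\infty .$$

**Proof.** See Appendix. □

The proof in ZB also relies on stationarity and second moments. Their growth condition, mixing condition, Poisson structure and higher moments are not needed. Our argument is a Lipschitz bound of the kind used by Li and Patton (2018).

### 4.2 Estimated coefficients

Inference on $\beta_0$ requires more regularity. Fix a constant $C_0\ge1$, a number $p\ge4$ and an integer $s\ge1$.

**(A1)** The price follows (1) with $\mu\equiv0$. Its jump measure has compensator $\nu_u(dx)\,du$ with $\int(1+x^4)\,\nu_u(dx)\le C_0$.

**(A2)** One of the following holds:

- (a) $\sup_t\mathbb E\int_t^{t+1}|\sigma_u|^{2p}du\le C_0$;
- (b) the bound in (a) holds and $J\equiv0$;
- (c) $\sigma^2\le C_0$.

**(A3)** The sequence $(y_t,x_t)$ is strictly stationary, with strong mixing coefficients satisfying $\sum_k\mathfrak a_k^{1/2}\le C_0$. Given $\mathcal F_t$, the variable $y_t$ has a density bounded by an $\mathcal F_t$-measurable $\bar f_t\ge1$, and $\sup_t\mathbb E(\bar f_t|x_t|)^5\le C_0$.

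**(A4)** The function $g$ has a zero $\beta_0$ with $|\beta_0|\le C_0$. On the ball of radius $1/C_0$ around $\beta_0$, its derivatives of orders $1,\dots,s$ are continuous and bounded by $C_0$, and $\nabla g\succeq I/C_0$.

The moment condition on volatility in ZB corresponds to (A2a) with some $p>8$. We impose no smoothness on the volatility path. Define
$$\delta_M=\begin{cases}M^{-(p-1)/(2p+1/s)}&\text{under (A2a)},\\ M^{-(p-1)/(2p-2+1/s)}&\text{under (A2b)},\\ (\log M/M)^{1/2}&\text{under (A2c)},\end{cases}\qquad \eta_M=\sup_t\|x_{t,M}-x_t\|_2 .$$
In this section, constants $c,C>0$ depend only on $C_0,p,s,\alpha$ and the form of the regression.

**Lemma 1.** *Under (A1)–(A2), $\|RV_{t,M}-QV_t\|_2+\|TV_{t,M}-IV_t\|_2\le C\delta_M$. Hence $\eta_M\le C\delta_M$ if the regressors involve no square roots and $IV_{t,M}=TV_{t,M}$.*

**Proof.** See Appendix. □

We do not use Lemma 1 of ZB. Its bound $O(M^{-k/2})$ on the $k$-th moment of the error cannot hold for $k>2$. For a Brownian motion plus a Poisson process, two jumps share a sampling interval with probability of order $1/M$, and the error is then of order one.

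The main difficulty is the error in the dependent variable, which may be unusually large exactly when $QV_{t+1}$ is near its quantile. The next lemma controls it.

**Lemma 2.** *Assume (A1)–(A3) and $\eta_M\le1$. Let $h\in[\delta_M^{1/s},1]$, or let $s=1$ and $h=0$. Then, for $|\beta|\le C_0+1$,*
$$\mathbb E\int_0^1|\psi_{t,M}(\beta+hve_1)-\psi_t(\beta+hve_1)|\,dv\le C(\delta_M+\eta_M).$$

**Proof.** See Appendix. □

We remove the smoothing bias by a jackknife over bandwidths, an idea of Schucany and Sommers (1977):
$$\tilde\beta_{T,M}=\sum_{j=1}^s(-1)^{j-1}\binom sj\hat\beta_{T,M}(jh_M),\qquad h_M=\begin{cases}0,&s=1,\\ \delta_M^{1/s},&s\ge2.\end{cases}$$
For $s=1$ this is the estimator of ZB.

**Proposition 2.** *Let $T,M\to\infty$. Along any sequence of models satisfying (A1)–(A4) and $\eta_M\to0$,*
$$\tilde\beta_{T,M}-\beta_0=O_p(T^{-1/2}+\delta_M+\eta_M).$$
*If $\sqrt T(\delta_M+\eta_M)\to0$, then $\sqrt T(\tilde\beta_{T,M}-\hat\beta_T)\overset{p}{\to}0$. In that case, for a fixed model,*
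$$\sqrt T(\tilde\beta_{T,M}-\beta_0)\overset{d}{\to}N(0,H^{-1}\Omega H^{-1}),$$
*where $H=\nabla g(\beta_0)$ and $\Omega=\sum_{k\in\mathbb Z}\mathbb E\,\psi_0(\beta_0)\psi_k(\beta_0)'$.*

**Proof.** See Appendix. □

### 4.3 Lower bounds

The term $\delta_M$ reflects a lack of identification. It cannot be reduced by any estimator, however many days are observed.

**Proposition 3.** *Regress $QV_{t+1}$ on a constant and any fixed number, possibly zero, of linearly independent linear combinations of current and lagged $QV$. Fix a case of (A2) and let $C_0$ be large enough. For all large $M$ there are two models $\mathbb P^0_M$ and $\mathbb P^1_M$ satisfying (A1)–(A4) under which the sampled prices $(X_{i/M})_i$ have the same law, while $|\beta_0^1-\beta_0^0|\ge2c\delta_M$. Consequently, for every $T$ and every estimator $\check\beta$ based on these prices,*
$$\max_{j=0,1}\mathbb P_M^j\big(|\check\beta-\beta_0^j|\ge c\delta_M\big)\ge\tfrac12 .$$
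*If $T,M\to\infty$ and $T\delta_M^2\not\to0$, no estimator satisfies $\sqrt T(\check\beta-\hat\beta_T)\overset{p}{\to}0$ under both sequences of models.*

**Proof.** See Appendix. □

These regressions include the heterogeneous quantile autoregression for quadratic variation. For them, Lemma 1 and Propositions 2 and 3 show that an estimator uniformly $\sqrt T$-equivalent to $\hat\beta_T$ exists **if and only if** $T\delta_M^2\to0$:

| Case | Necessary and sufficient condition |
|---|---|
| $p$ moments, jumps allowed | $T=o\big(M^{(2p-2)/(2p+1/s)}\big)$ |
| $p$ moments, no jumps | $T=o\big(M^{(2p-2)/(2p-2+1/s)}\big)$ |
| Bounded volatility, with or without jumps | $T\log T=o(M)$ |

The estimator of ZB attains the threshold when $s=1$, and for every $s$ when volatility is bounded. Necessity concerns uniform validity, since the least favourable models depend on $M$.

In those models, two price processes give the same sampled returns in the morning, although on rare days their quadratic variations differ by about $\delta_M$. Afternoon volatility then steers exactly those days to the neighbourhood of the quantile.

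## 5 Markov Volatility Models

Smooth Markov dynamics rule out this kind of feedback. We replace (A1) and (A2) by the following assumption, which allows for drift, leverage and co-jumps.

**(B)** There is a finite-dimensional state process $Z$ such that
$$dZ_u=b_1(Z_u)\,du+b_2(Z_u)\,dB_u+\int b_3(Z_{u-},e)\,\mathcal N(du,de),$$
$$dX_u=\mu(Z_u)\,du+\sigma(Z_u)\,dW_u+\int\kappa(Z_{u-},e)\,\mathcal N(du,de).$$
Here $W$ is a coordinate of the Brownian motion $B$, and $\mathcal N$ is a Poisson measure with intensity $du\,\nu(de)$, $\nu$ finite. The coefficients are $C^\infty$ in $z$, and each derivative of order at least one is bounded uniformly in $(z,e)$. The functions $b_3(0,\cdot)$ and $\kappa(0,\cdot)$ have all moments under $\nu$. The process $Z$ is stationary with all moments finite, and its strong mixing coefficients at integer lags have summable square roots.

The regressors are now the constant, observed coordinates of $Z_t$, and linear combinations of current and lagged $QV$. If nonzero price jumps exceed a known $\underline\kappa>0$ in absolute value, $IV$ and $JV$ may enter as well. We then use $IV_{t,M}=\sum_i(\Delta_iX_t)^2\chi(\Delta_iX_t)$, where $\chi$ is smooth, equals one near zero and vanishes outside $(-\underline\kappa,\underline\kappa)$.

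Write $\|f\|_{k,l}=\max_{|a|\le k}\sup_w|\partial^af(w)|(1+|w|)^{-l}$. The following lemma adapts to realized measures the weak error expansion of Talay and Tubaro (1990) for the Euler scheme.

**Lemma 3.** *Under (B), for all $n\ge1$ and $l\ge0$ there are linear functionals $c_j$ and a constant $C$ such that*
$$\Big|\mathbb E\phi(y_{t,M},x_{t,M})-\mathbb E\phi(y_t,x_t)-\sum_{j=1}^{n-1}c_j(\phi)M^{-j}\Big|\le C\|\phi\|_{4n,l}\,M^{-n}$$
*for all $M$ and all smooth $\phi$ whose derivatives have polynomial growth.*

**Proof.** See Appendix. □

Let $K$ be a smooth, symmetric, compactly supported kernel with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j<n$. Let $\Theta$ be compact with $\beta_0$ in its interior, and let $M$ be a multiple of $n!$. Subsampling the prices, define $\beta^*_{T,M}$ as a minimizer over $\Theta$ of
$$\sum_{j=1}^n(-1)^{j-1}\binom nj\int QR_{T,M/j}(\beta+hve_1)K(v)\,dv. \tag{2}$$

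**Proposition 4.** *Let $\varepsilon>0$, $0<\gamma<\min\{\varepsilon/5,\,1/(2d+2)\}$, $n>1/(2\gamma)$ and $h=T^{-\gamma}$. Fix a model satisfying (B), (A3) and (A4) with $s=n$. If $T\to\infty$ and $M\ge T^\varepsilon$, then $\sqrt T(\beta^*_{T,M}-\hat\beta_T)\overset{p}{\to}0$.*

**Proof.** See Appendix. □

We have not tried to optimize the choices of $\gamma$ and $n$.

## 6 Conclusion

The feasible objective function approximates the infeasible one however slowly $M$ grows. Model-free inference on quantiles of quadratic variation is more demanding. It requires exactly $T\delta_M^2\to0$, a condition that depends on the moments of volatility and on the presence of jumps, and that is always stronger than $T/M\to0$. When days far outnumber intraday returns, valid inference must therefore rest on restrictions on the volatility dynamics. Smooth Markov dynamics are one such restriction. We have not considered microstructure noise.

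## A Proofs

For bounds on a single day we take the day $(0,1]$ and drop its index. Write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on $\mathcal F_{i/M}$, and put $\delta=\delta_M$, $I_i=((i-1)/M,i/M]$ and
$$\xi_i=\int_{I_i}\sigma\,dW,\qquad v_i=\int_{I_i}\sigma^2du,\qquad N=\sum_i(\xi_i^2-v_i),$$
$$U^2=\sum_i\xi_i^2\,\mathbf 1\{\Delta_iL\ge1\},\qquad V=\sum_{0<u\le1}|\Delta J_u|.$$
Let $\mathcal D$ be the event that some $I_i$ contains two or more jumps. BDG denotes the Burkholder–Davis–Gundy inequality.

**Proof of Proposition 1.** Since $\rho_\alpha$ is 1-Lipschitz,
$$\sup_\Theta|QR_{T,M}-QR_T|\le\frac1T\sum_t\Big(|y_{t,M}-y_t|+|x_{t,M}-x_t|\sup_\Theta|\beta|\Big). \tag{3}$$
Each realized measure is consistent and is bounded in absolute value by a constant multiple of
$$RV\le3\Big(\int_0^1|\mu|\Big)^2+3\sum_i\xi_i^2+3V^2 .$$
The nonnegative variables $\sum_i\xi_i^2$ converge in probability to $IV$ and have mean $\mathbb E\,IV$, so they are uniformly integrable. Hence all realized measures converge in $L^1$. So do their square roots, because $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$. Take expectations in (3). □

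**Preliminary bounds.** Assume (A1)–(A2). On an interval of length $\ell$, sum $\prod_{j=1}^k|\kappa_{i_j}|^{a_j}$ over $k$-tuples of distinct jumps, where $0\le a_j\le4$. By $k$ applications of the compensation formula, this sum has expectation at most $(C_0\ell)^k$ given the past. Expanding powers shows that daily jump counts have bounded conditional moments of every order, and that
$$\mathbb EV^4\le C,\qquad \mathbb P_0(\mathcal D)\le C/M,\qquad \mathbb E_{i-1}(\Gamma_i+\Gamma_i^2)\le CM^{-2}, \tag{4}$$
where $\Gamma_i$ is the sum of $|\kappa_j\kappa_l|$ over ordered pairs of distinct jumps in $I_i$.

Let $S=\mathbb E_0\int_0^1|\sigma|^{2p}$. Jensen's inequality gives $\sum_i\mathbb E_0v_i^p\le SM^{1-p}$. Let $n_i$ count the jumps in $(i/M,1]$. Different intervals containing jumps have different $n_i$, so $U^2\le2\max_i\xi_i^2(1+n_i)^2$. Conditioning on $\mathcal F_{i/M}$ and using BDG,
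$$\mathbb E_0U^{2p}\le C\sum_i\mathbb E_0|\xi_i|^{2p}\le CSM^{1-p}. \tag{5}$$

Next let $Q\ge1$ be $\mathcal F_0$-measurable. Stop $\int\sigma\,dW$ at $\inf\{u:\int_0^u\sigma^2>Q+1\}$, and let $\tilde\xi_i,\tilde v_i$ be the stopped versions of $\xi_i,v_i$. Put $N^*=\max_j|\sum_{i\le j}(\tilde\xi_i^2-\tilde v_i)|$. For martingale differences $d_i$, nonnegative $a_i$ and $k\ge2$, we have (Burkholder, 1973)
$$\mathbb E\max_j\Big|\sum_{i\le j}d_i\Big|^k\le C\,\mathbb E\Big(\sum\mathbb E_{i-1}d_i^2\Big)^{k/2}+C\sum\mathbb E|d_i|^k,$$
$$\mathbb E\Big(\sum\mathbb E_{i-1}a_i\Big)^{k/2}\le C\,\mathbb E\Big(\sum a_i\Big)^{k/2}.$$
Apply these conditionally on $\mathcal F_0$ with $k=2p-2$, using BDG on each interval. Since $(\sum\tilde v_i^2)^{p-1}\le(\sum\tilde v_i)^{p-2}\sum\tilde v_i^p$ by Hölder's inequality, we obtain
$$\mathbb E_0(N^*)^{2p-2}\le C\,\mathbb E_0\Big(\sum\tilde v_i^2\Big)^{p-1}\le CQ^{p-2}SM^{1-p}. \tag{6}$$

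Under (A2c), the exponential martingale inequality gives
$$\mathbb E\Big[\exp\Big\{2cM\Big(\int_\tau^{\tau'}\sigma\,dW\Big)^2\Big\}\,\Big|\,\mathcal F_\tau\Big]\le2$$
for stopping times $\tau\le\tau'\le\tau+1/M$. Split $\xi_i$ at the first jump time in $I_i$. Conditioning at that time and then using the compensation formula,
$$\mathbb E_{i-1}\big[e^{cM\xi_i^2}\mathbf 1\{\Delta_iL\ge1\}\big]\le2C_0\int_{I_i}\mathbb E_{i-1}\exp\Big\{2cM\Big(\int_{(i-1)/M}^u\sigma\,dW\Big)^2\Big\}du\le\frac CM .$$
Hence $\mathbb E_0e^{cMU^2}\le(1+C/M)^M\le e^C$. The martingale differences $M(\xi_i^2-v_i)$ are conditionally subexponential, so Bernstein's inequality applies to $N$. Together these give
$$\mathbb P_0(U>a)+\mathbb P_0(|N|>a)\le Ce^{-cMa^2},\qquad0<a\le1. \tag{7}$$

**Proof of Lemma 1.** Expanding the squares gives
$$|RV-QV|\le|N|+2UV+\sum_i\Gamma_i .$$
Orthogonality and BDG give $\|N\|_2\le CM^{-1/2}$, and (4) gives $\|\sum\Gamma_i\|_2\le CM^{-1/2}$. Moreover, $\|UV\|_2\le C\|U\|_4$. In case (a), this is at most $CM^{-(p-1)/(2p)}$ by (5). In case (b) it is zero. In case (c) it is at most $CM^{-1/2}$, because $\mathbb Ee^{cMU^2}\le C$. All of these bounds are $O(\delta)$.

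For the truncated variance,
$$\Big|TV-\sum_i\xi_i^2\Big|\le M^{-1/2}(L_1-L_0)+M^{1/2}\sum_i\xi_i^4 .$$
Since $p\ge4$, we have $\|\sum\xi_i^4\|_2^2\le M\sum\mathbb E\xi_i^8\le CM^{-2}$. Thus $\|TV-IV\|_2\le CM^{-1/2}$. □

**Proof of Lemma 2.** Take $t=0$ and put $q=x_{0,M}'\beta$. Say that $u$ *separates* if exactly one of $y_0$ and $y_{0,M}$ is at most $u$, and let
$$\pi=\int_0^1\mathbb P_0(q+hv\text{ separates})\,dv .$$
In the score, replace successively the factor $x_{0,M}$, the dependent variable and the threshold. By the density bound, the expectation in the lemma is at most
$$\eta_M+\mathbb E[|x_0|\pi]+\mathbb E\big[|x_0|\bar f_0|q-x_0'\beta|\big]\le\mathbb E[|x_0|\pi]+C\eta_M. \tag{8}$$
For returns, $\pi=0$. Suppose therefore that $y_0=QV$, and put
$$Q=|q|+2,\qquad Y=1\wedge|RV\wedge Q-QV\wedge Q| .$$

*Step 1: bounding $Y$.* Work off $\mathcal D$ and let $R=\sum\xi_i^2+JV$. Then $(R-U^2)^{1/2}$ is the norm of the vector of returns after deleting $\xi_i$ from the intervals that contain jumps. It lies within $U$ of both $\sqrt{RV}$ and $\sqrt R$. The map $x\mapsto x^2\wedge Q$ is $2\sqrt Q$-Lipschitz, and $(x+JV)\wedge Q$ is a 1-Lipschitz function of $x\wedge Q$. Hence
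$$Y\le4\sqrt Q\,U+1\wedge\Big|\Big(\sum\xi_i^2\Big)\wedge Q-IV\wedge Q\Big|\qquad\text{off }\mathcal D. \tag{9}$$

The last term is at most $|N|$. It is also at most $1\wedge N^*+\mathbf 1\{\max v_i>1\}$. This is clear if $IV\le Q+1$, since no stopping occurs. If $IV>Q+1$ and $\max v_i\le1$, some partial sum of the $v_i$ lies in $(Q,Q+1]$. Then $\sum\xi_i^2\ge Q-N^*$, which gives the claim.

Let $m=2p$ in case (a) and $m=2p-2$ in case (b), where $U=0$. In both cases $\delta^{m+1/s}=M^{1-p}$. By (5), (6) and $\mathbb P_0(\max v_i>1)\le SM^{1-p}$,
$$\mathbb E_0[Y^m\mathbf 1_{\mathcal D^c}]\le CQ^{m/2}S\,\delta^{m+1/s}. \tag{10}$$

*Step 2: bounding $\pi$.* Let $a\in(0,1)$ be $\mathcal F_0$-measurable. All thresholds $u=q+hv$ are at most $Q-1$. If such a $u$ separates and $Y\le a$, then $|QV-u|\le a$. For $h>0$, the set of $v\in[0,1]$ at which $q+hv$ separates has length at most $1\wedge(Y/h)$. Therefore, also when $h=0$,
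$$\pi\le2\bar f_0a+\frac CM+\mathbb E_0\Big[\Big(1\wedge\frac{Y}{h\vee a}\Big)\mathbf 1\{Y>a\}\mathbf 1_{\mathcal D^c}\Big]. \tag{11}$$

In cases (a) and (b), take $a=\delta\sqrt Q(1+S)^{1/4}$. The hypothesis on $h$ gives $h\vee a\ge\delta^{1/s}$. By (10) and $m\ge4$, the last term in (11) is at most $Ca^{1-m}Q^{m/2}S\delta^m\le Ca$.

In case (c), take $a=C_1\delta\sqrt Q$ with $C_1$ large. By (7) and (9), the last term is at most $C/M$.

Where the chosen $a$ is at least one, $\pi\le a$ holds trivially. So in every case
$$\pi\le C\delta\bar f_0\sqrt Q\,(1+S)^{1/4}.$$
Hölder's inequality with exponents $2,4,4$ gives $\mathbb E[|x_0|\pi]\le C\delta$, and (8) completes the proof. □

**Proof of Proposition 2.** *Step 1: smoothing bias.* Let $g^h(\beta)=\int_0^1g(\beta+hve_1)\,dv$. Near $(\beta_0,0)$ this function is $C^s$ in $(\beta,h)$, with $\nabla g^h\succeq I/C_0$ and $|g^h(\beta_0)|\le Ch$. For small $h$ it therefore has a zero $\beta(h)$ with $|\beta(h)-\beta_0|\le Ch$. By the implicit function theorem, the first $s$ derivatives of $\beta(\cdot)$ are bounded by $C$. Taking an $s$-th difference,
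$$\sum_{j=1}^s(-1)^{j-1}\binom sj\beta(jh_M)=\beta_0+O(\delta). \tag{12}$$

*Step 2: local expansion.* Davydov's inequality bounds the covariance of variables $\zeta,\zeta'$ at lag $k$ by $C\mathfrak a_k^{1/2}\|\zeta\|_4\|\zeta'\|_4$. For stationary sequences with the mixing rate in (A3), it follows that
$$\Big\|T^{-1}\sum_t(\zeta_t-\mathbb E\zeta_t)\Big\|_2\le CT^{-1/2}\|\zeta_0\|_4. \tag{13}$$
Put $\bar\psi_T=T^{-1}\sum_t\psi_t(\beta_0)$, which is $O_p(T^{-1/2})$. By (A3), $\|\psi_t(\beta)-\psi_t(\beta_0)\|_4^4\le C|\beta-\beta_0|$. Hence
$$\Big\|T^{-1}\sum_t\psi_t(\beta)-g(\beta)-\bar\psi_T\Big\|_2\le CT^{-1/2}|\beta-\beta_0|^{1/4}. \tag{14}$$

Let $r\to0$ be any sequence with $r\ge T^{-1/2}$ and $\delta+\eta_M=o(r)$, and let $h=jh_M$. The score is a subgradient of the loss. Integrating it along a segment and applying Lemma 2 and (14), we get for each fixed $u\in\mathbb R^d$
$$r^{-2}\big[QR^h_{T,M}(\beta(h)+ru)-QR^h_{T,M}(\beta(h))\big]=u'\bar\psi_T/r+\Lambda_T^h(u)+o_p(1), \tag{15}$$
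where
$$\Lambda_T^h(u)=r^{-1}\int_0^1u'g^h(\beta(h)+\theta ru)\,d\theta .$$
By (14) alone, the same expansion holds for $QR_T$ with $h=0$. Also, $\Lambda_T^h(u)-\Lambda_T^0(u)\to0$. This is trivial for $s=1$, and for $s\ge2$ it holds because $\nabla g$ is Lipschitz.

*Step 3: minimizers.* On expanding balls, the Hessians of $\Lambda_T^0$ lie between $I/C_0$ and $CI$. Every subsequence thus has a further subsequence along which $\Lambda_T^0$ converges to a finite function $\Lambda$. This limit is strongly convex with modulus $1/C_0$ and is minimized at zero.

The convexity lemma of Pollard (1991) states that random convex functions converging pointwise in probability to a finite deterministic function converge uniformly on compact sets in probability. Apply it to (15) after subtracting the linear term.

Let $u_T$ minimize $u'\bar\psi_T/r+\Lambda(u)$. Then $|u_T|\le C_0|\bar\psi_T|/r=O_p(1)$. On the sphere of radius $\epsilon$ around $u_T$, this function exceeds its minimum by at least $\epsilon^2/(2C_0)$. By convexity, all minimizers of the left side of (15) lie inside that sphere with probability tending to one. Therefore
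$$\hat\beta_{T,M}(jh_M)=\beta(jh_M)+ru_T+o_p(r),\qquad\hat\beta_T=\beta_0+ru_T+o_p(r).$$
The jackknife weights sum to one, so (12) gives $\tilde\beta_{T,M}-\hat\beta_T=o_p(r)$. Since the subsequence was arbitrary, this holds along the full sequence.

For $\hat\beta_T$ we may always take $r=T^{-1/2}$, so
$$\sqrt T|\hat\beta_T-\beta_0|\le C_0\sqrt T|\bar\psi_T|+o_p(1). \tag{16}$$
The rate in the proposition follows because $r$ may exceed $T^{-1/2}+\delta+\eta_M$ by a factor that diverges arbitrarily slowly. The equivalence follows by taking $r=T^{-1/2}$.

For a fixed model, $\Lambda(u)=u'Hu/2$, and hence
$$\hat\beta_T-\beta_0=-H^{-1}\bar\psi_T+o_p(T^{-1/2}). \tag{17}$$
Ibragimov's central limit theorem applies to stationary sequences with four moments and $\sum\mathfrak a_k^{1/2}<\infty$. It gives the normal limit. □

**Proof of Proposition 3.** Put $h=\delta^{1/s}$, also when $s=1$. Days will be independent and identically distributed. Nothing moves during the first sampling interval of a day, and all auxiliary variables for that day are revealed later. Day $t+1$ is therefore independent of $\mathcal F_t$. Call the time $\lceil M/2\rceil/M$ noon.

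*Step 1: two mornings.* We construct two morning mechanisms obeying (A1)–(A2), and a random triple $(O,A^0,A^1)$. The pair $(O,A^j)$ will have the law of the sampled morning returns and the morning quadratic variation under mechanism $j$. With $D=A^1-A^0$, we require
$$0\le A^j\le1,\qquad\mathbb ED=0,\qquad D\overset{p}{\to}0,\qquad\mathbb P(c\delta\le D\le C\delta)\ge ch. \tag{18}$$
Volatility and jump intensity are zero unless stated otherwise.

*Case (a).* Jumps arrive with intensity $h$ during the first halves of the morning sampling intervals, until one has occurred. The probability of a jump lies between $ch$ and $h$. For a standard Brownian motion $\bar W$, let
$$\theta=1\wedge\inf\{u:|\bar W_u|=1\},\qquad\zeta=\delta\bar W_\theta .$$

In mechanism 0 the jump has size $1/2$. In the second half of the same interval, $\sigma^2=2M\delta^2$ until the price has moved by a further $\pm\delta$ or the interval ends. In mechanism 1 the jump size is distributed as $1/2+\zeta$ and there is no volatility.

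When a jump occurs, both mechanisms give the return $1/2+\zeta$, while
$$A^0=1/4+\delta^2\theta,\qquad A^1=(1/2+\zeta)^2 .$$
Optional stopping gives $\mathbb ED=0$. On the event $\{\bar W_\theta=1\}$, which has fixed positive probability, $\delta\le D\le2\delta$. Finally, $\mathbb E\int|\sigma|^{2p}\le h(2M\delta^2)^p/(2M)=2^{p-1}$.

*Cases (b) and (c).* Both mechanisms use the same continuous block of $n$ sampling intervals. In the $i$-th interval, volatility is constant with integrated variance $\theta_i/(2n)$, where the $\theta_i$ are independent and uniform on $\{1,2\}$. Given the $i$-th return, draw a conditionally independent copy $\theta_i'$ of $\theta_i$. Put
$$A^0=\sum\theta_i/(2n),\qquad A^1=\sum\theta_i'/(2n).$$
Then $(O,A^0)$ and $(O,A^1)$ have the same law. The differences $\theta_i'-\theta_i$ are independent, with a fixed symmetric nondegenerate law on $\{-1,0,1\}$.

In case (b), take $n=\lceil\delta^{-2}\rceil=o(M)$ and run the block with probability $h$. Then
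$$\mathbb E\int|\sigma|^{2p}\le h(M/n)^{p-1}\le1,$$
and the central limit theorem gives (18).

In case (c), take $n=\lfloor M/3\rfloor$ and always run the block, so that $\sigma^2\le4$. Split the indices into $k=\lfloor\log n/(8s)\rfloor$ groups of nearly equal size. By the central limit theorem, the sum of $\theta_i'-\theta_i$ over each group exceeds $c\sqrt{n/k}$ with probability at least $e^{-2}$. Hence
$$\mathbb P(D\ge c\delta)\ge n^{-1/(4s)}\ge2h$$
for large $M$. Hoeffding's inequality gives $\mathbb P(D>C\delta)\le1/M\le h$ for large $C$. This proves (18).

*Step 2: completing the day.* Choose a smooth density $f$ with compact support in $[1,\infty)$, distribution function $F$ and $\alpha$-quantile $q$, such that $f\equiv f_*>0$ on $[q-3,q+3]$. Let $\varphi$ be a smooth density supported on $[-1,1]$ and positive on $(-1,1)$, with distribution function $\Phi$.

Fix a small $\epsilon>0$ with $\epsilon\|\varphi\|_\infty\le f_*$. By (18) and independent thinning, there is an event $\mathcal E\subset\{c\delta\le D\le C\delta\}$ of probability exactly $\epsilon h$.

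In model $j$, a day is quiet or active with probability $1/2$ each. A quiet morning has no price movement, and we set $A^0=A^1=0$. An active morning follows mechanism $j$. At noon we then draw $A^{1-j}$ from its conditional law given $(O,A^j)$, and carry out the thinning.

Afternoon volatility is constant. Its integrated variance $A^+$ is drawn at noon, using fresh randomness:

- on quiet days, $A^+$ has density $(1+\epsilon h)f(y)-\epsilon\varphi((y-q)/h)$;
- on active days outside $\mathcal E$, $A^++A^0$ has density $f$;
- on active days in $\mathcal E$, $A^++A^0$ has density $h^{-1}\varphi((y-q)/h)$.

The variable $A^+$ is nonnegative and bounded, so (A1)–(A2) hold. The vector $(O,A^0,A^1,A^+)$ has the same law in both models. Hence the sampled prices have the same law.

*Step 3: the quantiles.* In model $j$, daily quadratic variation is $A^j+A^+$. In model 0, the three densities above mix to exactly $f$.

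In model 1 the quadratic variation is larger by $D$. Use $|D|\le1$, the linearity of $F$ on $[q-3,q+3]$, and $\mathbb E[D\mathbf 1_{\mathcal E^c}]=-\mathbb E[D\mathbf 1_{\mathcal E}]$. For $|y-q|\le2$, the distribution function is then
$$F_1(y)=F(y)+\frac{f_*}2\,\mathbb E[D\mathbf 1_{\mathcal E}]+\frac12\,\mathbb E\Big[\Big\{\Phi\Big(\frac{y-q-D}h\Big)-\Phi\Big(\frac{y-q}h\Big)\Big\}\mathbf 1_{\mathcal E}\Big], \tag{19}$$
where expectations refer to an active day.

For $1\le k\le s$, the $k$-th derivative of the last term is bounded by $C\delta h^{-k}\le C$. Its first derivative is at least $-\epsilon\|\varphi\|_\infty/2$, so $F_1'\ge f_*/2$ on $[q-2,q+2]$. The density is also bounded on the whole line, by $2\|f\|_\infty+\epsilon\|\varphi\|_\infty$.

The middle term of (19) is $O(h\delta)$. At $y=q$ the last term lies in $[-C\delta,-c\delta]$, because $\delta\le h$ and $\varphi$ is positive near zero. The $\alpha$-quantile $q_1$ of $F_1$ therefore satisfies $c\delta\le q_1-q\le C\delta$.

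Put $F_0=F$ and $q_0=q$. In model $j$ we have $g(\beta)=\mathbb E[x_t(F_j(x_t'\beta)-\alpha)]$ and $\beta_0^j=q_je_1$. The sequence $(y_t,x_t)$ is bounded and finitely dependent. Also $\mathbb Ex_tx_t'\succeq cI$, since the daily quadratic variations are independent and bounded, with bounded densities. Thus (A3)–(A4) hold.

This proves the first claim, after renaming $c$. The second follows because $\check\beta$ has the same law under both models.

*Step 4: necessity of $T\delta^2\to0$.* Pass to a subsequence with $\sqrt T\delta$ bounded away from zero. Couple the models day by day so that the sampled prices coincide and $QV_t^1=QV_t^0+D_t$. If one estimator were equivalent to $\hat\beta_T$ in both models, we would have $\sqrt T(\hat\beta_T^1-\hat\beta_T^0)\overset{p}{\to}0$.

The scores at the true parameters are bounded martingale differences for the coupled days. Since $D\overset{p}{\to}0$, $q_1\to q$ and $f$ is bounded, $\sqrt T(\bar\psi_T^1-\bar\psi_T^0)\to0$ in $L^2$. The law of $(QV_t^0)_t$ does not depend on $M$, so $\sqrt T\bar\psi_T^0$ has a centred normal limit.

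Hence, for each $\epsilon'>0$, both $\sqrt T|\bar\psi_T^j|$ are below $\epsilon'$ with probability bounded away from zero. On that event, (16) gives
$$\sqrt T|\hat\beta_T^1-\hat\beta_T^0|\ge c\sqrt T\delta-2C_0\epsilon'-o_p(1).$$
For small $\epsilon'$ this is a contradiction. □

Zero volatility is not essential to this construction. Adding an independent Brownian motion to both models makes $\sigma^2\ge1$ and shifts both quantiles by one.

**Proof of Lemma 3.** Enlarge the state to $w=(z,a)$. The vector $a$ records the daily returns, the daily variation measures and the end-of-day values of $Z$ over the finitely many days that enter $(y_t,x_t)$.

Within a day, a sampled return $x$ changes $a$ by $\omega(x)$. The nonzero entries of $\omega(x)$ are $x$, $x^2$ and, if needed, $x^2\chi(x)$. With $\Delta=1/M$, the transition operator over one sampling interval is
$$Rf(z,a)=\mathbb E_zf\big(Z_\Delta,\,a+\omega(X_\Delta-X_0)\big).$$
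Let $P_u$ be the semigroup of the process in which $a$ accumulates the latent quantities instead.

Say that a linear operator $\mathcal T$ *loses $j$ derivatives* if, for all $k,l$, there are $l',C$ with $\|\mathcal Tf\|_{k,l'}\le C\|f\|_{k+j,l}$. Under the coefficient conditions in (B), the solution is infinitely differentiable in its starting point, and on $[0,1]$ the solution and these derivatives have polynomially bounded moments of all orders (Kunita, 2004). So $P_u$ loses no derivatives, uniformly in $u\le1$.

Let $\mathcal L$ be the generator of $(Z,X)$, and define
$$A_kf(z,a)=\frac1{k!}\,\mathcal L^k\big[f(z,a+\omega(x))\big]\Big|_{x=0}.$$
Then $A_k$ loses $2k$ derivatives. By the chain rule, $A_1$ is the generator of $P_u$. Iterating Dynkin's formula gives
$$\Big\|Rf-\sum_{k=0}^{m}\Delta^kA_kf\Big\|_{0,l'}\le C\Delta^{m+1}\|f\|_{2m+2,l}. \tag{20}$$

Set $f_0(u)=P_uf$. For $j\ge1$, use Duhamel's formula to solve
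$$(\partial_u-A_1)f_j=\sum_{k=2}^{j+1}\Big(A_k-\frac{\partial_u^k}{k!}\Big)f_{j+1-k},\qquad f_j(0)=0. \tag{21}$$
By induction, the map $f\mapsto\partial_u^kf_j(u)$ loses $4j+2k$ derivatives. Indeed, the $k$-th term on the right of (21) loses $2k+4(j+1-k)\le4j$, and each time derivative costs two more.

Put $f^\Delta=\sum_{j<n}\Delta^jf_j$. Expand $Rf_j(u)$ by (20), and $f_j(u+\Delta)$ by Taylor's formula, each to order $n-j$. By (21), all terms of order at most $\Delta^n$ in $Rf^\Delta(u)-f^\Delta(u+\Delta)$ cancel. The remainders lose at most $2(n-j+1)+4j\le4n$ derivatives. Thus, for $0\le u\le1-\Delta$,
$$\|Rf^\Delta(u)-f^\Delta(u+\Delta)\|_{0,l'}\le C\Delta^{n+1}\|f\|_{4n,l}.$$

The operators $R^i$, $i\le M$, preserve polynomial growth uniformly in $M$. This follows from the moment bounds for $Z$, the bound on $RV$ in the proof of Proposition 1, and BDG. Telescoping over the $M$ intervals gives
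$$\Big\|R^Mf-\sum_{j<n}\Delta^jf_j(1)\Big\|_{0,l''}\le C\Delta^n\|f\|_{4n,l}. \tag{22}$$

Apply (22) to each day in turn, starting from the last. For a term that already carries $\Delta^j$, and has lost $4j$ derivatives, use the expansion of order $n-j$. Recording $Z$ at the end of a day is a linear map and loses nothing. The total loss is at most $4n$, and the term of order zero is the latent expectation. Integrating over the stationary law of the initial state proves the lemma. □

**Proof of Proposition 4.** Under (B), the realized measures are consistent and bounded in every $L^k$. They therefore converge in every $L^k$. By the Markov property, they inherit the mixing rate of $Z$ up to a fixed shift, jointly over frequencies and uniformly in $M$. So (13) applies to them.

The weights $\lambda_j=(-1)^{j-1}\binom nj$ satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_jj^k=0$ for $1\le k<n$. By (3), the Lipschitz property and the ergodic theorem, (2) converges in probability to $\mathbb E\,QR_T$, uniformly on $\Theta$. By convexity and (A4), this limit has the unique minimizer $\beta_0$. Hence $\beta^*_{T,M}\overset{p}{\to}\beta_0$.

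The gradient of (2) is
$$G(\beta)=\sum_j\lambda_j\,\frac1T\sum_t\phi_\beta(y_{t,M/j},x_{t,M/j}),\qquad\phi_\beta(y,x)=x\Big(\int_{-\infty}^{(x'\beta-y)/h}K-\alpha\Big).$$
We have $\|\phi_\beta\|_{4n,1}\le Ch^{-4n}$ and $Mh^4\ge T^\gamma$. Lemma 3, (A4) and the order of $K$ give
$$\mathbb EG(\beta_0)=\int g(\beta_0+hve_1)K(v)\,dv+O\big((Mh^4)^{-n}\big)=O(T^{-n\gamma})=o(T^{-1/2}).$$

Since $\mathbb P(y_t=x_t'\beta_0)=0$, each $\phi_{\beta_0}(y_{t,M/j},x_{t,M/j})$ converges to $\psi_t(\beta_0)$ in probability, and hence in $L^4$. By (13),
$$G(\beta_0)=\bar\psi_T+o_p(T^{-1/2}). \tag{23}$$

Let $\mathcal B$ be the ball of radius $1/(2C_0)$ around $\beta_0$. Lemma 3 with $n=1$ gives, uniformly on $\mathcal B$,
$$\mathbb E\nabla G(\beta)=\int\nabla g(\beta+hve_1)K(v)\,dv+O(M^{-1}h^{-5})=\nabla g(\beta)+o(1).$$
Sobolev's inequality states that $\sup_{\mathcal B}|f|^2\le C\sum_{|a|\le d}\int_{\mathcal B}|\partial^af|^2$. Combined with (13), it gives
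$$\mathbb E\sup_{\mathcal B}|\nabla G-\mathbb E\nabla G|^2\le CT^{-1}h^{-2d-2}\to0 .$$

With probability tending to one, $\beta^*_{T,M}$ is an interior point of $\Theta$, so
$$0=G(\beta^*_{T,M})=G(\beta_0)+(H+o_p(1))(\beta^*_{T,M}-\beta_0).$$
Together with (23) and (17), this yields $\beta^*_{T,M}-\hat\beta_T=o_p(T^{-1/2})$. □
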